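# Spurious Fixed Points of Modulo Iterative Hard Thresholding: The Exact Measurement Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joseph's modulo iterative hard thresholding (IHT) algorithm is guaranteed to recover sparse signals of energy at most $\beta$ from a number of folded measurements that is roughly linear in $\beta$. We determine how far matrix design can improve this dependence for a constant step size $\alpha\in(1/2,1)$ that obeys the usual stability condition. Fix the dimension, the sparsity, a positive noise level, and a sufficiently large noise amplification constant. Then the least number of measurements that excludes spurious fixed points of energy at most $\beta$ is $\beta^{(1+\sigma)/2+o(1)}$, where $\sigma\in(0,1)$ is the zero of the Hurwitz zeta function $\zeta(\,\cdot\,,1-\frac1{2\alpha})$. The lower bound holds in every dimension, even if the algorithm is told which measurements were folded. Our matrices also ensure recovery from the zero start. For that start, under a descent condition, we prove a lower bound whose exponent is sharp to first order in $1-\alpha$.**

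***Index Terms*—Modulo-compressed sensing, iterative hard thresholding, dynamic range, lower bounds, Hurwitz zeta function**

## I. Introduction

A self-reset analog-to-digital converter avoids clipping by folding its input into a fixed interval [1]. In modulo-compressed sensing, it is applied to noisy linear measurements of an $s$-sparse vector $x\in\mathbb R^n$, giving

$$y=\mathcal M(Ax+w),\qquad \mathcal M(t)=t-\lfloor t\rceil,\qquad \lfloor t\rceil=\lfloor t+\tfrac12\rfloor, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Since folding is meant for large signals, a basic question is how fast $m$ must grow with the energy bound $\|x\|^2\le\beta$.

Early work treated folding with two periods [2], message passing [3], and identifiability and mixed-integer programming [4]. Joseph [5] introduced a fast IHT algorithm that estimates the signal and the folding integers together, and analyzed it through an integer augmented restricted isometry property (RIP). For Gaussian matrices, [5, Corollary 2] requires $m$ of order $s+\beta$, up to a logarithm. That paper lists exact measurement bounds as an open direction. We know of no earlier sublinear guarantee for the algorithm, and of no lower bound for it that covers arbitrary matrices.

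Related work studies IHT with discontinuous links [6] and the hardness of noisy periodic regression with Gaussian designs [7]. Other decoders can need far fewer measurements. Examples are a two-stage decoder for sinusoidal features, whose cost is logarithmic in the amplitude [8], and Chinese remainder designs [9]. Our lower bounds concern the algorithm of [5], and not all decoders.

Our contributions are the following.

- *Lower bound:* Under the stability condition, every matrix with bounded noise amplification and no spurious fixed points has $m=\Omega(\beta^{(1+\sigma)/2})$. This holds for all three kinds of side information in [5].
- *Construction:* Matrices with power-law row gains attain this exponent for fixed $n$, without side information. For $\alpha\ge3/4$, a compressive variant has $m$ logarithmic in $n$ and sublinear in $\beta$.
- *Zero start:* Under the upper half of the integer augmented RIP, we also bound what is possible when only the trajectory from zero has to succeed.

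Thus, in fixed dimension, the exponent $1$ of [5] can be lowered to a value in $(1/2,1)$ determined by the step size. No guarantee that excludes spurious fixed points can lower it further.

## II. Modulo Iterative Hard Thresholding

Write (1) as $y=Ax+w-v$ with $v=\lfloor Ax+w\rceil$, and let $\mathcal I=\operatorname{supp}v$. The residual and the error of an estimate $(\hat x,\hat v)$ are

$$g=y-A\hat x+\hat v,\qquad \Delta=\|x-\hat x\|^2+\|v-\hat v\|^2 .$$

The algorithm of [5] is projected gradient descent on $\|g\|^2/2$:

$$x^{(r+1)}=\mathcal P_s\big(x^{(r)}+\alpha A^\top g^{(r)}\big),\qquad v^{(r+1)}=\mathcal Q\big(v^{(r)}-\alpha g^{(r)}\big). \tag{2}$$

The second update is printed with a plus sign in [5]; we use the sign that the gradient dictates. The *zero start* is $x^{(1)}=0$, $v^{(1)}=0$.

The operator $\mathcal P_s$ retains $s$ entries of largest magnitude, and $\mathcal Q$ is a nearest-point projection onto a set $\mathcal V\subseteq\mathbb Z^m$. For $\mathcal Q_{\mathcal I}$, this set consists of the integer vectors with support exactly $\mathcal I$. For $\mathcal Q_q$, where $q\ge|\mathcal I|$, it consists of the $q$-sparse integer vectors. The choice $q=|\mathcal I|$ uses the number of folds, and $q=m$ uses no side information. In every case, $\mathcal V$ contains all integer vectors with support $\mathcal I$. Ties are broken arbitrarily.

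We fix $\alpha\in(1/2,1)$, which includes the step sizes used in the convergence proof of [5], and set

$$\kappa=\frac1\alpha-1,\qquad b=\frac1{2\alpha},\qquad a=1-b.$$

We use two conditions on $A$. The *stability condition* is

$$\alpha\|Az\|^2<\|z\|^2\quad\text{for all nonzero $2s$-sparse }z. \tag{3}$$

The stronger *descent condition*, with $0<\delta<\kappa$, is

$$\|Az+d\|^2\le(1+\delta)(\|z\|^2+\|d\|^2) \tag{4}$$

for all $2s$-sparse $z$ and $2q$-sparse $d\in\mathbb Z^m$. This is the upper half of the integer augmented RIP. The lower half is what confines [5] to a linear bound, because for $w=0$ it gives $(1-\delta)\|x\|^2\le\|Ax-v\|^2\le m/4$. We do not assume it.

Our results come from a dead zone in (2). With $\mathcal Q_m$, an entry of $v^{(r)}$ moves only when its residual reaches $b>1/2$ in magnitude. A unit correction at that point uses up $b^2-a^2=\kappa$ of the squared residual. This acts like dry friction in a rate-independent system [10]. Rows of small gain must supply the residual needed to unfold the rows of large gain, and the exponent expresses this balance.

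## III. Measurement Bounds

**Definition 1 (Trap-free matrix).** *Given $\alpha$, $s$ and $\mathcal Q$, a matrix $A$ is $(\beta,\epsilon,c)$-trap-free if the following holds for every $s$-sparse $x$ with $\|x\|^2\le\beta$ and every $w$ with $\|w\|^2\le\epsilon$. Each fixed point $(\hat x,\hat v)$ of* (2) *with $\|\hat x\|^2\le\beta$ satisfies $\Delta\le c\|w\|^2$.*

Any error recursion of the kind used in [5], which contracts from an arbitrary start, implies this property. The constant $c$ fixes the scale, since attenuating $A$ increases $\beta$ and $c$ together.

Let $\zeta(\tau,a)$ be the Hurwitz zeta function, the continuation of $\sum_{l\ge0}(l+a)^{-\tau}$. For $0<a<1/2$, it has exactly one zero in $(0,1)$ [11], [12]. We define $\sigma\in(0,1)$ and $p$ by

$$\zeta(\sigma,a)=0,\qquad p=1+\sigma .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$, and on $\delta$ where it appears.

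**Theorem 1.** *Let $\mathcal Q$ be any of the projections in Sec. II. Suppose that $A$ satisfies* (3) *and is $(\beta,\epsilon,c)$-trap-free with $\epsilon,c>0$. There is a constant $C=C(\alpha)$ such that, if $\beta\ge Cc(1+\epsilon)$, then*

$$m\gtrsim(1+\epsilon)^{\frac{1-\sigma}2}\,(\beta/c)^{\frac{1+\sigma}2}.$$

*Proof.* See the appendix. □

For the construction, we repeat each row of a binary matrix with many gains. Products of random gains and a compressive matrix were used in [8], and binary matrices with small column overlaps go back to [13]. The new ingredient is the distribution of the gains.

**Theorem 2.** *For $0<\delta<\kappa$, there are constants $C_0$ and $c$, depending only on $\alpha$ and $\delta$, with the following property. Let $B\in\{0,1\}^{m_B\times n}$ have $D$ ones in each column, with any two columns sharing at most $\mu D$ ones. Suppose that $R\ge8$ and*

$$K\ge C_0\ln R,\quad C_0s\mu R^\sigma\le1,\quad C_0\epsilon\le DK,\quad C_0\beta\le DKR^2s^{1-2/p}. \tag{5}$$

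*Then there are a scalar $\ell$ and a column vector $\rho$ such that $A=\ell B\otimes\rho$ has $m\lesssim m_BKR^p$ rows and satisfies* (3) *and* (4) *with $q=m$. Moreover, for $\mathcal Q=\mathcal Q_m$:*

1. *$A$ is $(\beta,\epsilon,c)$-trap-free.*
2. *Let $x$ be $s$-sparse with $\|x\|^2\le\beta$, and let $\|w\|^2\le\epsilon$. For every $\gamma\in(0,1)$, all but $O(m/\gamma)$ of the iterates from the zero start satisfy $\Delta^{(r)}\le c(\|w\|^2+\gamma)$.*

*Proof.* See the appendix. □

**Corollary 1.** *Let $\beta\ge2+\epsilon$ and $L=\epsilon+\ln(s\beta)$. The conclusions of Theorem 2 hold for a matrix with*

$$m\lesssim n\,(sL)^{\frac{1-\sigma}2}\beta^{\frac{1+\sigma}2}.$$

*Hence, for fixed $\alpha,n,s$, fixed $\epsilon>0$ and fixed sufficiently large $c$, the least number of rows of a $(\beta,\epsilon,c)$-trap-free matrix satisfying* (3) *is $\beta^{(1+\sigma)/2+o(1)}$ for $\mathcal Q_m$. The other projections cannot reduce the exponent.*

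*Proof.* Take $B=I$, $D=1$ and $\mu=0$. Let $K$ be a large constant multiple of $L$, and let $R^2=\max\{64,\,C_0\beta s^{2/p-1}/K\}$. Then (5) holds. Since $L\lesssim\beta s^{2/p-1}$, we have $KR^p\lesssim(sL)^{1-p/2}\beta^{p/2}$. Theorem 1 gives the converse. □

When $\epsilon\ge\ln\beta$ and both bounds apply, they agree up to a factor independent of $\beta$ and $\epsilon$. The factor $n$ can be replaced by a logarithm at the price of a larger exponent.

**Corollary 2.** *With $\beta$ and $L$ as in Corollary 1, the conclusions of Theorem 2 also hold for a matrix with*

$$m\lesssim s^2L\ln(2n)\,\beta^{\frac{1+3\sigma}{2+\sigma}}.$$

*Proof.* Take $K$ as above, $R=8\beta^{1/(2+\sigma)}$, $\mu=1/(C_0sR^\sigma)$ and $D=\lceil12\ln(2n)/\mu\rceil$. Then (5) holds. Let $B$ consist of $D$ groups of $\lceil2/\mu\rceil$ rows. In each column and each group, place a single one independently and uniformly at random. By Chernoff's bound, two columns share more than $\mu D$ ones with probability at most $e^{-\mu D/6}\le(2n)^{-2}$. So a suitable $B$ exists, with $m_B\lesssim s^2R^{2\sigma}\ln(2n)$. □

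A spurious fixed point need not be reached from zero. The last theorem therefore assumes success from the zero start alone.

**Theorem 3.** *Let $\mathcal Q=\mathcal Q_q$ with $q$ fixed, and let $A$ satisfy* (4). *Let $\epsilon,c>0$ and $\beta\ge2c(1+\epsilon)$. Suppose that the zero start gives $\liminf_r\Delta^{(r)}\le c\|w\|^2$ whenever $x$ is $s$-sparse, $\|x\|^2\le\beta$ and $\|w\|^2\le\epsilon$. If $\tau\in(0,1)$ satisfies*

$$2\zeta(\tau,\tfrac12)+(\kappa-\delta)\,\tau\,\zeta(1+\tau,\tfrac12)>0, \tag{6}$$

*then $m\ge c'(1+\epsilon)^{\frac{1-\tau}2}(\beta/c)^{\frac{1+\tau}2}$, where $c'=c'(\alpha,\delta,\tau)>0$.*

*Proof.* See the appendix. □

## IV. Values of the Exponent

Table I lists approximate exponents, obtained from the Euler–Maclaurin formula. The exponent in Corollary 2 is below $1$ exactly when $\sigma<1/2$, which includes all $\alpha\ge3/4$.

TABLE I. EXPONENT OF $\beta$ IN THE NUMBER OF MEASUREMENTS

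| Step size $\alpha$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|
| Guarantee in [5] | 1 | 1 | 1 |
| Exact value in Corollary 1 | 0.77 | 0.67 | 0.58 |

For $\alpha$ near $1$, we use

$$\zeta(0,a)=\kappa/2,\qquad 2\zeta(\tau,\tfrac12)=-\tau\ln2+O(\tau^2),\qquad \tau\zeta(1+\tau,\tfrac12)=1+O(\tau).$$

The implicit function theorem gives $\sigma=\kappa/\ln2+O(\kappa^2)$. For $\delta=\kappa^2$, condition (6) holds with $\tau=\kappa/\ln2-O(\kappa^2)$. So, in the setting of Corollary 1 and among matrices satisfying (4) with this $\delta$, the best zero-start exponent is also

$$\frac12+\frac{1-\alpha}{2\ln2}+O\big((1-\alpha)^2\big).$$

## V. Conclusion

In fixed dimension, the number of measurements that frees modulo IHT of spurious fixed points grows as $\beta^{(1+\sigma)/2+o(1)}$ for a stable constant step size. The exponent is set by the dead zone of the integer update, and the side information considered in [5] does not lower it. We have not determined the optimal dependence on $n$ and $s$, or the exact zero-start exponent for a fixed step size.

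## Appendix

### A. Preliminary lemmas

Let $f(t)=t-\lfloor t+b\rfloor\in[-b,a)$. This is the least number that is at least $-b$ and congruent to $t$ modulo $1$. For $t\ge0$, define

$$\Phi(t)=f(t)^2-\kappa\lfloor t+b\rfloor,\qquad \varphi(t)=t^\sigma\int_0^tf(z)z^{-p}\,dz,\qquad H(t)=2\int_0^t\varphi(z)\,dz .$$

**Lemma 1.** *For $t>0$, we have $\varphi(t)\asymp\min\{t,1\}$, $H(t)\asymp\min\{t^2,t\}$, and $tH'(t)-pH(t)=\Phi(t)$.*

*Proof.* For $z\ge0$, the number $\lfloor z+b\rfloor$ counts the integers $l\ge0$ with $l+a\le z$. For $0<\tau<1$ and $U\to\infty$, termwise integration gives

$$\int_0^Uf(z)z^{-1-\tau}dz=-\frac1\tau\Big[\sum_{l+a\le U}(l+a)^{-\tau}-\frac{U^{1-\tau}}{1-\tau}\Big]+o(1).$$

The bracket tends to $\zeta(\tau,a)$ [14, Theorem 12.21], so

$$\int_0^\infty f(z)z^{-1-\tau}dz=-\zeta(\tau,a)/\tau . \tag{7}$$

The same formula holds for $a=b=1/2$, where $f=\mathcal M$.

Let $I_l=\int_l^{l+1}f(z)z^{-p}dz$. By (7), $\sum_{l\ge0}I_l=0$. Also,

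$$(l+a)^pI_l=\int_0^1f(z)\Big(\frac{l+a}{l+z}\Big)^pdz .$$

On $(0,a)$, the function $f$ is positive and the ratio decreases with $l$. On $(a,1)$, it is negative and the ratio increases with $l$. Hence $(l+a)^pI_l$ is strictly decreasing. The $I_l$ therefore change sign once, from positive to negative, and all their partial sums are positive. Between consecutive integers, $\int_0^tf(z)z^{-p}dz$ first increases and then decreases. Thus $\varphi(t)>0$ for all $t>0$.

For $t<a$, we have $\varphi(t)=t/(1-\sigma)$. Since $f$ is periodic with mean $-\kappa/2$, integration by parts gives

$$\varphi(t)=-t^\sigma\int_t^\infty f(z)z^{-p}dz=\frac{\kappa}{2\sigma}+O(1/t).$$

Continuity now yields the estimates for $\varphi$ and $H$.

Finally, $\Phi$ is continuous because $b^2-a^2=\kappa$. Away from the jumps of $f$, we have $(tH'-pH)'=2(t\varphi'-\sigma\varphi)=2f=\Phi'$. Both sides of the claimed identity vanish at $0$. □

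The next lemma combines a penalization in the style of Ekeland [15] with the standard fact that sparse least-squares minimizers are fixed by IHT [16], [17].

**Lemma 2.** *Assume* (3) *and let $0<\kappa'<\kappa$. Let $x^0$ be $s$-sparse and $v^0\in\mathcal V$, with residual $g^0$. Then* (2) *has a fixed point $(\hat x,\hat v)$ whose residual $g$ satisfies $\|g\|^2+\kappa'\|\hat v-v^0\|_1\le\|g^0\|^2$.*

*Proof.* Let $(\hat x,\hat v)$ minimize the left-hand side over $s$-sparse $\hat x$ and $\hat v\in\mathcal V$. A minimizer exists because only finitely many $\hat v$ and supports compete. Comparison with $(x^0,v^0)$ gives the inequality.

If $\hat x+e$ is $s$-sparse and $e\ne0$, minimality and (3) give

$$2\alpha\langle A^\top g,e\rangle\le\alpha\|Ae\|^2<\|e\|^2.$$

If $\hat v-d\in\mathcal V$ and $d\neq0$, minimality and $\|d\|_1\le\|d\|^2$ give

$$2\alpha\langle g,d\rangle\le\alpha(1+\kappa')\|d\|^2<\|d\|^2.$$

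So $\hat x$ and $\hat v$ are the unique feasible points nearest to $\hat x+\alpha A^\top g$ and $\hat v-\alpha g$. □

The following is the usual descent estimate [16], [5], combined with integrality.

**Lemma 3.** *Assume* (4) *and $\mathcal Q=\mathcal Q_q$. Write $e^{(r)}=x^{(r+1)}-x^{(r)}$ and $d^{(r)}=v^{(r)}-v^{(r+1)}$. From the zero start,*

$$\|g^{(r)}\|^2+(\kappa-\delta)\sum_{i<r}\big(\|e^{(i)}\|^2+\|d^{(i)}\|^2\big)\le\|y\|^2 .$$

*In particular, $\|g^{(r)}\|^2+(\kappa-\delta)\|v^{(r)}\|_1\le\|y\|^2$.*

*Proof.* The current iterate is feasible, so the projections give $\|e\|^2\le2\alpha\langle g,Ae\rangle$ and $\|d\|^2\le2\alpha\langle g,d\rangle$. By (4), the next residual satisfies

$$\|g-Ae-d\|^2\le\|g\|^2-(\kappa-\delta)(\|e\|^2+\|d\|^2).$$

Sum over the iterations, and use $\|d\|_1\le\|d\|^2$. □

We also define $N(u)=\sum_i(|u_i|-1)_+$. Every estimate satisfies $A\hat x=y+\hat v-g$. Since $|y_i|\le1/2$ and $(|g_i|-1/2)_+\le g_i^2$,

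$$N(A\hat x)\le\|\hat v\|_1+\|g\|^2. \tag{8}$$

### B. Proof of Theorem 1

Choose $h$ to minimize $N(Ah)$ among $s$-sparse vectors with $\|h\|^2=\beta$, and put $u=Ah$. As $N$ is nondecreasing along rays, any $s$-sparse $z$ with $N(Az)<N(u)$ has $\|z\|^2<\beta$. Throughout the proof, the signal is $x=h/16$, and $0<\theta\le\theta_0:=a/64$.

*Step 1: A necessary inequality.* We claim that

$$\sum_i\Phi(\theta|u_i|)\ge0. \tag{9}$$

Take $w=0$, so $v=\lfloor u/16\rceil$. If $v_i\ne0$, then $|u_i|\ge8$ and $|v_i|\le|u_i|/8\le(|u_i|-1)/7$. Hence $\|v\|_1\le N(u)/7$.

Set $k_i=\operatorname{sign}(u_i)\lfloor\theta|u_i|+b\rfloor$. If $k_i\ne0$, then $\theta|u_i|\ge a$, so $|u_i|\ge64$ and

$$|k_i|\le\theta|u_i|/a\le|u_i|/64\le|v_i|/2 .$$

Thus $v^0=v-k$ has support $\mathcal I$ and lies in $\mathcal V$. With $x^0=x-\theta h$, the residual is $g^0=\theta u-k$. The sum in (9) equals $\|g^0\|^2-\kappa\|k\|_1$.

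Suppose that this sum is negative. Then $k\ne0$, so $N(u)>0$, and $\|g^0\|^2<\kappa'\|k\|_1$ for some $\kappa'\in(0,\kappa)$. Lemma 2 gives a fixed point with

$$\|\hat v-v^0\|_1<\|k\|_1\qquad\text{and}\qquad\|g\|^2\le\|k\|_1 .$$

The first inequality shows that $\hat v\ne v$. By (8),

$$N(A\hat x)\le\|v\|_1+3\|k\|_1\le\tfrac52\|v\|_1<N(u).$$

So $\|\hat x\|^2<\beta$, and this fixed point contradicts Definition 1. This proves (9).

*Step 2: A monotone quantity.* Let $S(\theta)=\sum_iH(\theta|u_i|)$. By Lemma 1 and (9), $\theta S'-pS\ge0$. Hence $\theta^{-p}S(\theta)$ is nondecreasing on $(0,\theta_0]$.

Since $\Phi(t)\le2-\kappa t$, inequality (9) also gives $\theta_0\|u\|_1\le2m/\kappa$, and so $S(\theta_0)\lesssim m$. Therefore,

$$\sum_i\min\{\theta^2u_i^2,1\}\lesssim S(\theta)\lesssim m\theta^p. \tag{10}$$

*Step 3: Noise.* Take $w=-\mathcal M(\theta u)$, $\hat x=x-\theta h$ and $\hat v=\lfloor A\hat x\rceil$. Then $Ax+w=A\hat x+\lfloor\theta u\rceil$. So the residual of $(\hat x,\hat v)$ is zero, and $v=\hat v+\lfloor\theta u\rceil$.

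Wherever $\lfloor\theta u_i\rceil\ne0$, the entry $\hat v_i$ is nonzero and has the same sign. Hence $\hat v$ has support $\mathcal I$, and $(\hat x,\hat v)$ is a fixed point. Definition 1 yields

$$\|\mathcal M(\theta u)\|^2\ge\min\{\epsilon,\ \theta^2\beta/c\}. \tag{11}$$

Letting $\theta\to0$ shows that $\|u\|^2\ge\beta/c$.

Now choose $\theta^2=2c(1+\epsilon)/\beta$, which is admissible if $C=2/\theta_0^2$. The left-hand side of (10) is at least $\epsilon$ by (11). It is also at least $\min\{\theta^2\|u\|^2,1\}=1$. Thus $1+\epsilon\lesssim m\theta^p$, as required. □

### C. Proof of Theorem 2

We take $C_0$ sufficiently large. The implied constants below do not depend on it. Put $\nu=\sigma/2$.

**Lemma 4.** *For $R\ge8$ and $K\ge C_0\ln R$, there is a vector $\rho\in(0,1]^J$, with $J\lesssim KR^p$, that has the following properties.*

1. *We have $\|\rho\|^2\asymp K$, $\|\rho\|_1\lesssim KR^\sigma$, and $\|\mathcal M(t\rho)\|^2\lesssim K|t|^p$ for all real $t$. The number of entries with $\rho_j\ge4/R$ is $\gtrsim KR^p$.*
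2. *If $0\le t\le R$, $g\equiv t\rho+\omega\pmod 1$ and $\|g\|_\infty\le b$, then*
$$\langle\rho,g\rangle\ge\max\{t,1\}^\nu\big(c_1K\min\{t,1\}-C_1\sqrt K\,\|\omega\|\big),$$
*where $c_1,C_1>0$ depend only on $\alpha$.*

*Proof.* Consider the measure

$$d\Lambda(z)=Kz^{-1-p}(1-z^\nu)\,dz\quad\text{on }(0,1],$$

and let $z_0=a/(4R)$. Starting from $1$, cut off consecutive intervals of mass one, stopping when they first cover an interval $(z_*,1]$ with $z_*\le z_0$. Draw one gain from each interval, independently and according to $\Lambda$. Append $\lceil V/z_0^2\rceil$ equal gains whose squares sum to $V=\int_0^{z_*}z^2d\Lambda$. The appended gains are at most $z_0$. Since $V\lesssim Kz_0^{2-p}$, we have $J\lesssim KR^p$.

For every outcome and every $z>0$, the number of gains that are at least $z$ is $\lesssim K\min\{z^{-p},R^p\}$. For $4/R\le z\le1/2$, this number is at least $\Lambda([z,1])-1\gtrsim Kz^{-p}$. Integrating these counts, and using $1<p<2$, proves part 1.

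For part 2, note that $g_j\ge f(\rho_jt+\omega_j)$. If $t<a/2$, then $f(\rho_jt+\omega_j)\ge\rho_jt-2|\omega_j|/a$. Indeed, for $|\omega_j|<a/2$ the left-hand side equals $\rho_jt+\omega_j$, and otherwise it is at least $-b\ge\rho_jt-1$. The Cauchy–Schwarz inequality finishes this case.

For $a/2\le t\le2R$, let $\eta_t=\xi(1+t)^{-\nu}$, where $\xi\le a/4$ is a small constant, and define

$$\psi(t)=\sum_j\rho_j\big(\rho_jt-\lfloor\rho_jt+\eta_t+b\rfloor\big).$$

The floor vanishes for gains that are at most $z_0$. By the choice of $V$,

$$\mathbb E\psi(t)=\int_0^1zf(zt)\,d\Lambda-\int_0^1z\,\mathbf 1\{f(zt)\ge a-\eta_t\}\,d\Lambda .$$

Write $1-z^\nu=\int_z^1\nu r^{\nu-1}dr$ and exchange the integrals. By Lemma 1, the first term equals

$$K\nu\int_0^1r^{-1-\nu}\varphi(rt)\,dr=K\nu t^\nu\int_0^tz^{-1-\nu}\varphi(z)\,dz\gtrsim Kt^\nu .$$

The second term is at most $Kt^\sigma\eta_t\sum_{l\ge0}(l+a/2)^{-p}\lesssim\xi Kt^\nu$. So, for small $\xi$, we have $\mathbb E\psi(t)\ge2c_2Kt^\nu$, with $c_2>0$ independent of $\xi$.

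Each random summand of $\psi(t)$ is bounded in magnitude by the right endpoint of its interval. The squares of these endpoints sum to $O(K)$. By Hoeffding's inequality, $\psi(t)<c_2Kt^\nu$ has probability $e^{-\Omega(K)}$. Since $K\ge C_0\ln R$, some outcome satisfies $\psi(t')\ge c_2Kt'^\nu$ at all points $t'$ of a grid of spacing $\xi$ in $[a/2,2R]$. Fix this outcome.

Given $t\in[a/2,R]$, take a grid point $t'\in[t,t+\xi]$, and put $\eta=\eta_{t'}$. Then

$$f(\rho_jt+\omega_j)\ge\rho_jt'-\lfloor\rho_jt'+\eta+b\rfloor-\xi\rho_j-|\omega_j|/\eta .$$

For $\omega_j\le\eta$, this follows from monotonicity of the floor. For $\omega_j>\eta$, the right-hand side is at most $f(\rho_jt')-1<-b$. Multiplying by $\rho_j$ and summing gives

$$\langle\rho,g\rangle\ge c_2Kt^\nu-\xi\|\rho\|^2-\|\rho\|\|\omega\|/\eta .$$

For small $\xi$, the second term is at most half of the first. Since $1/\eta\lesssim t^\nu$, part 2 follows. □

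Define

$$A=\ell B\otimes\rho,\qquad\ell^2=\frac{\delta}{2D\|\rho\|^2},\qquad X=\sqrt{DK}\asymp1/\ell .$$

We call the $J$ rows of $A$ arising from one row of $B$ a *block*. For $3s$-sparse $z$, Gershgorin's theorem gives $\|Bz\|^2\le2D\|z\|^2$, so $\|Az\|^2\le\delta\|z\|^2$. This implies (3). By Cauchy–Schwarz, it also implies (4) with $q=m$.

**Lemma 5.** *Assume* (5). *Let $x$ and $\hat x$ be $s$-sparse with $\ell\|x-\hat x\|_\infty\le R$, and let $\|w\|^2\le\epsilon$. Suppose that one iteration with $\mathcal Q_m$ maps $(\hat x,\hat v)$ to $(\hat x+e,\hat v)$, where $\|e\|\le1$. Then $\Delta\lesssim\|w\|^2+\|e\|^2$.*

*Proof.* Put $h=x-\hat x$. The residual satisfies $g\equiv Ah+w\pmod1$. Since $\hat v$ does not move, $\|g\|_\infty\le b$.

Let $S$ be the set of $s$ indices retained by $\mathcal P_s$, and let $T=S\cup\operatorname{supp}x\cup\operatorname{supp}\hat x$. A block used by a column $j\in T$ is *private* to $j$ if no other column in $T$ uses it, and *shared* otherwise. Each $j\in T$ has at most $3s\mu D\le D/2$ shared blocks.

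For $j\in T$, split $G_j=(A^\top g)_j$ as $G_j'+G_j''$, the contributions of its private and shared blocks. Let $w_{(j)}$ be the restriction of $w$ to the private blocks of $j$, and set

$$\chi_j=|e_j|+\|w_{(j)}\|+|G_j''|.$$

Apply Lemma 4 to each private block with $t=\ell|h_j|$, reversing signs if $h_j<0$. Summing gives

$$|G_j'|\ge\ell\big(\tfrac12c_1X^2\min\{\ell|h_j|,1\}-C_1X\|w_{(j)}\|\big).$$

We have dropped the factor $\max\{t,1\}^\nu$, which is allowed because the inequality is trivial when the bracket is negative. Hence

$$\min\{|h_j|,X\}\lesssim|G_j|+\chi_j . \tag{12}$$

Moreover, $|G_j''|\le3s\mu D\ell\|\rho\|_1\lesssim s\mu R^\sigma X$. By (5), every $\chi_j$ is $\lesssim X/\sqrt{C_0}$. For large $C_0$, the minimum in (12) therefore equals $|h_j|$ in the first two cases below.

- If $j\in S$, then $\alpha G_j=e_j$, so $|h_j|\lesssim\chi_j$.
- Match the indices $j\in\operatorname{supp}x\setminus S$ injectively to indices $l\in S\setminus\operatorname{supp}x$. Thresholding gives $|\hat x_j+\alpha G_j|\le|\hat x_l+e_l|$, where $\hat x_j=-e_j$ and $\hat x_l=-h_l$. So $|G_j|\lesssim\chi_j+\chi_l$, and $|h_j|\lesssim\chi_j+\chi_l$.
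- For every other $j\in T$, we have $h_j=e_j$.

Private blocks of different columns are disjoint, so

$$\|h\|\lesssim\|e\|+\|w\|+\|G''\|. \tag{13}$$

Restrict $B$ to the columns in $T$ and the rows of the shared blocks. Its Gram matrix has row sums at most $6s\mu D$, so $\|G''\|\lesssim\sqrt{s\mu}\,\|g\|$.

If $|(Ah+w)_i|<a$, then $|g_i|\le b$ forces $g_i=(Ah+w)_i$. Thus $|g_i|\le(b/a)|(Ah+w)_i|$ for all $i$, and $\|g\|\lesssim\|h\|+\|w\|$. As $s\mu\le1/C_0$, the last term of (13) can be absorbed, leaving $\|h\|\lesssim\|e\|+\|w\|$. The identity $v-\hat v=Ah+w-g$ completes the proof. □

We can now prove the two claims of Theorem 2. By (5), $\ell\sqrt\beta\le R/2$. So claim 1 is Lemma 5 with $e=0$.

For claim 2, we show that the iterates stay within the range of Lemma 5. The vector $Bx$ has at most $sD$ nonzero entries. Lemma 4, Hölder's inequality and (5) give

$$\|y\|^2\lesssim K\|\ell Bx\|_p^p+\epsilon\lesssim K(sD)^{1-p/2}(\beta/K)^{p/2}+\epsilon\lesssim DKR^p/\sqrt{C_0}.$$

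By Lemma 3 and (8), the same bound holds for $N(Ax^{(r)})$.

Suppose that $\ell|x_j^{(r)}|\ge R/2$ for some $j$. At least $D/2$ blocks of column $j$ are used by no other column in $\operatorname{supp}x^{(r)}$. Each of them contains $\gtrsim KR^p$ entries of $Ax^{(r)}$ with magnitude at least $2$. Then $N(Ax^{(r)})\gtrsim DKR^p$, which is impossible for large $C_0$. Hence $\ell\|x-x^{(r)}\|_\infty\le R$ for all $r$.

Finally, $\|y\|^2\le m/4$. By Lemma 3, all but $O(m/\gamma)$ iterations have $\|e^{(r)}\|^2+\|d^{(r)}\|^2\le\gamma<1$. In these iterations $d^{(r)}=0$, and Lemma 5 applies. □

### D. Proof of Theorem 3

Take any $s$-sparse $h$ with $\|h\|^2=\beta$, and let $u=Ah$. For $t\ge0$, put $\Phi_0(t)=\mathcal M(t)^2-(\kappa-\delta)\lfloor t\rceil$.

Let $x=\theta h$ with $0<\theta\le1$, and let $w=0$. By hypothesis, $v^{(r)}=v$ for some $r$. Lemma 3 then gives $(\kappa-\delta)\|v\|_1\le\|y\|^2$. Apart from finitely many $\theta$ at which rounding ties occur, this says that $\sum_i\Phi_0(\theta|u_i|)\ge0$.

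Integration by parts, (7) with $a=1/2$, and (6) give

$$\int_0^\infty\Phi_0(t)t^{-2-\tau}dt=-\frac{2\zeta(\tau,\frac12)+(\kappa-\delta)\tau\zeta(1+\tau,\frac12)}{\tau(1+\tau)}=:-2c_3<0 .$$

The integral converges absolutely. So there is a constant $C_3=C_3(\alpha,\delta,\tau)$ such that

$$U^{1+\tau}\int_0^U\Phi_0(t)t^{-2-\tau}dt\le C_3-c_3U^{1+\tau}\quad\text{for all }U\ge0 .$$

Consequently,

$$0\le\int_0^1\sum_i\Phi_0(\theta|u_i|)\,\theta^{-2-\tau}d\theta\le C_3m-c_3\sum_i|u_i|^{1+\tau}.$$

Since $\min\{t^2,1\}\le|t|^{1+\tau}$, we obtain $\sum_i\min\{\theta^2u_i^2,1\}\le(C_3/c_3)\,m\theta^{1+\tau}$.

Next take $x=\theta h$ and $w=-\mathcal M(\theta u)$. Then $y=0$ and the iterates remain at zero, so (11) holds for all $\theta\in(0,1]$. The argument following (11), with $1+\tau$ in place of $p$, finishes the proof. □
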